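# Where is the vocabulary bottleneck? Tight separation rank bounds for self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation rank measures how strongly a Transformer can tie one half of its input to the other. For unnormalized self-attention of depth $L$, width $d_x$ and embedding rank $r\le d_x$, Wies et al. (2021) state that its logarithm is $\tilde O(Lr)$, and prove a comparable lower bound, which for a small vocabulary requires unboundedly long sequences. We show that this upper bound is false in general. We determine the logarithm up to an absolute constant factor, jointly in the depth, embedding rank, positional rank, vocabulary size, sequence length and shape of the attention heads, once the depth is logarithmic in the two ranks. For long sequences and sufficiently wide heads, it has order $Lr^2$ with a large vocabulary and $Lrd_x$ with a full-rank positional embedding. We also prove the conjecture of Wies et al. that sequences of length $\Omega(rL/\log r)$ suffice for their lower bound.

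## 1 Introduction

The Transformer (Vaswani et al., 2017) is applied to alphabets of a few dozen symbols, to vocabularies of tens of thousands of words, and to continuous image patches. The first layer differs greatly between these cases. A theory of architecture design should therefore say how much of a network's depth and width remains useful after the input has been embedded.

Levine et al. (2020) approached depth and width through the separation rank, and reported that its logarithm scales as $Ld_x$ when $L>\log_3 d_x$. Wies et al. (2021) included the embedding layer. For $H$ heads, they state an upper bound $\tilde O(Lr)$ and a lower bound $\tilde\Omega(L(r-H))$, and conclude that width beyond the embedding rank is underused. Their lower bound for a small vocabulary takes the sequence length $N$ to infinity, and they conjecture that $N=\Omega(rL/\log_3 r)$ is enough. To our knowledge, these remain the strongest bounds stated for this model.

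Other work suggests that more degrees of freedom are available. Unnormalized attention acts through the Gram matrix of its inputs (Katharopoulos et al., 2020), which has order $r^2$ free entries. Gai et al. (2026) show that residual networks realize every matrix polynomial in these entries if the width and the number of heads may grow with the target. Their result concerns neither a fixed architecture nor positional embeddings. This leads to our question: **how much of the Gram matrix can a given architecture use, and how much of it can a given vocabulary reach?**

We answer with matching bounds. Section 2 fixes the architecture, section 3 recalls the separation rank, and section 4 states the results, which are proved in the appendix. Their main consequences are:

1. The known lower bound on the logarithm improves by a factor of up to order $d_x$. This refutes the deep-regime upper bounds of Levine et al. (2020) and Wies et al. (2021) as stated (section 4.2.1).
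2. The conjecture on the sequence length holds, and it needs the positional embedding (section 4.2.2).
3. Narrow attention heads create a separate bottleneck (section 4.2.3).

## 2 The analyzed Transformer architecture

We use the model of Wies et al. (2021). Logarithms are to base 3 unless marked otherwise, $\mathbb N$ includes $0$, and $\delta_1,\delta_2,\dots$ are standard unit vectors.

### 2.1 The input embedding layer

Position $j\in[N]$ is embedded as
$$\mathbf y^{0,j}=\mathbf u^j+\mathbf p^j\in\mathbb R^{d_x}.$$
In the *vocabulary* embedding, the input is a token $w^j\in[V]$ and $\mathbf u^j$ is column $w^j$ of a matrix $M$. In the *convolution* embedding, the input is a real vector $\mathbf x^j$, representing a whole patch, and $\mathbf u^j=M\mathbf x^j$.

The rank of $M$ is $r\le d_x$, with $r\le V$ in the vocabulary case. The positional matrix $(\mathbf p^1,\dots,\mathbf p^N)$ has rank $r_e\le\min\{d_x,N\}$, where $r_e=0$ means that it is absent. We parameterize each of these two matrices as a product of two free factors, with inner dimension $r$ and $r_e$ respectively.

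### 2.2 The self-attention architecture

Let $Y^l$ be the $d_x\times N$ matrix of outputs of layer $l$, so that $Y^0$ has columns $\mathbf y^{0,j}$. The layers compute
$$Y^{l}=\sum_{h=1}^H W^{O,l,h}\,\big(W^{V,l,h}Y^{l-1}\big)\big(W^{K,l,h}Y^{l-1}\big)^{\top}\big(W^{Q,l,h}Y^{l-1}\big),\tag{1}$$
where $W^{V,l,h},W^{K,l,h},W^{Q,l,h}$ and $(W^{O,l,h})^\top$ are $d_a\times d_x$ matrices. This is eq. (5) of Wies et al. in matrix form.

We assume $Hd_a\ge d_x$, which includes the usual choice $d_a=d_x/H$. We study an arbitrary output entry $y=Y^L_{p,i}$. "Almost all weights" refers to Lebesgue measure on the attention weights and the embedding factors.

## 3 A capacity for modeling input dependencies

Let $(A,B)$ be any partition of $[N]$ into equal halves, named so that $i\in A$. The *separation rank* $\mathrm{sep}(y)$ (Beylkin and Mohlenkamp, 2002) is the least $R$ for which
$$y=\sum_{s=1}^R g_s(\text{inputs in }A)\,g'_s(\text{inputs in }B).$$
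It is subadditive and submultiplicative in $y$. It is also at least the rank of any matrix of values of $y$ whose rows are indexed by inputs in $A$ and whose columns are indexed by inputs in $B$.

## 4 The three bottlenecks

Define
$$\Lambda_{\rm tok}=\min\Big\{Lr\min\{r,N\},\ LV,\ \log\tbinom{N+V}{V}\Big\},$$
$$\Lambda_{\rm pos}=\min\{Lr\,r_e,\ N\log V\},\qquad \Lambda_{\rm att}=L^2Hd_a^2 .$$
For the convolution embedding, omit the terms containing $V$. The first quantity accounts for products of tokens with themselves, the second for products of tokens with their positions, and the third for the information read by the heads. Put
$$\Lambda=\min\{\Lambda_{\rm tok}+\Lambda_{\rm pos},\ \Lambda_{\rm att}\}.$$

**Theorem 1** (upper bound on the separation rank). *For both embeddings and all weights,*
$$\log \mathrm{sep}(y)\le\min\{\Lambda_{\rm tok}+\Lambda_{\rm pos},\ 2\Lambda_{\rm att}\}\le2\Lambda .$$

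The next theorem shows that no further bottleneck exists.

**Theorem 2** (lower bound on the separation rank). *There is an absolute constant $c_0>0$ with the following property. If $r,N\ge20$ and $L\ge6\log\max\{r,r_e\}$, then for both embeddings and almost all weights,*
$$\log\mathrm{sep}(y)\ge c_0\Lambda .$$

Theorem 2 requires neither $H<r$ nor $N\to\infty$. Its depth condition is logarithmic, but can be up to six times the earlier condition $L>\log d_x$. The following explicit bound also applies at smaller depths.

**Proposition 1.** *Consider the convolution embedding. Let $a,b\le d_x/20$ be positive integers with $2a+2b+1\le r$ and $8b+2\le N$, and put*
$$t=\Big\lfloor \frac{3ab}{Hd_a^2}+\log_2b+4\Big\rfloor.\tag{2}$$
*If $L\ge t$, then for almost all weights $\mathrm{sep}(y)\ge\binom{ab+3^{L-t}}{ab}$.*

### 4.1 Proof sketch for theorems 1 and 2

The inputs in $B$ affect $y$ only through their Gram matrix, and do so polynomially with degree below $3^L$. Counting such polynomials gives $\Lambda_{\rm tok}+\Lambda_{\rm pos}$. Moreover, each layer reads only $Hd_a^2$ linear functionals of this matrix. Interpolating in these readings, one layer at a time, gives $\Lambda_{\rm att}$.

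The lower bound keeps the outline of Levine et al. (2020). One finds weights for which the network computes a high power of an inner product between the two halves, and then passes to generic weights. Their inner product is between vectors. Ours is between $a\times b$ *matrices*, whose $ab$ entries may far outnumber the coordinates of a hidden vector. We compute it in $t$ layers, for any number of heads. We then count the matrices with small integer entries that $N$ tokens from a given vocabulary can produce.

### 4.2 Implications

#### 4.2.1 The low rank bottleneck

Assume the hypotheses of theorem 2, and let $Ld_a\ge d_x$, which for the usual heads means $L\ge H$. Then $\Lambda_{\rm att}\ge Ld_x^2$, so this term does not affect the order of $\Lambda$. For sufficiently long sequences we obtain:

| Embedding | Positional rank | $\log\mathrm{sep}(y)$ |
|---|---|---|
| $V=O(r)$ | $r_e=O(1)$ | $\Theta(Lr)$ |
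| $V\ge r^2$, or convolution | $r_e\le r$ | $\Theta(Lr^2)$ |
| any | $r_e=d_x$ | $\Theta(Lrd_x)$ |

The first row confirms the order given by Wies et al. for small vocabularies. The third shows that with an unrestricted positional embedding, width keeps contributing beyond $d_x=r$. The second contradicts their theorem 1, even under their assumption $r_e=1$. With $r=d_x$ and $r_e=0$, it also contradicts the $\tilde O(Ld_x)$ bound of Levine et al. (2020).

For a concrete instance, take a convolution embedding with $d_x=4096$, $H=d_a=64$, $r=128$, $r_e=1$, $N=512$ and $L=24$. The explicit upper bound in the appendix of Wies et al. is at most $(3^{24}+1)^{260}<3^{6400}$. Proposition 1 with $a=b=31$ has $t=8$ and gives
$$\mathrm{sep}(y)\ge(3^{16}/961)^{961}>3^{9300}.$$

Their proof breaks where monomials are grouped by the total power of each embedding coordinate and given a common coefficient. For a Gram matrix $S$, the products $S_{12}S_{34}$ and $S_{13}S_{24}$ have the same total powers, but they are different functions and can have different coefficients.

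#### 4.2.2 Effect of the sequence length

**Corollary 1.** *Consider any vocabulary embedding with $r,N\ge20$, $r_e\ge1$ and $N=\Omega(rL/\log r)$. For almost all weights, $\log\mathrm{sep}(y)=\Omega(Lr)$ if $L\ge6\log r$, and $\log\mathrm{sep}(y)=\Omega(Lr/\log r)$ if $L>\log r$.*

This gives the conjectured $\tilde\Omega$ bound over the whole conjectured range of depths, with $r$ in place of $r-H$. Since $\mathrm{sep}(y)\le V^N$, this length is also necessary for reaching $\Omega(Lr)$ whenever $V$ is polynomial in $r$.

The positional embedding cannot be dropped. If $r_e=0$ and $V=r$, theorem 1 gives $\log\mathrm{sep}(y)\le\log\binom{N+r}{r}$, which is $O(r\log L)$ when $N=O(rL/\log r)$.

#### 4.2.3 A bottleneck in the attention dimension

For a full-rank convolution embedding with $N\ge d_x$ and $d_a=d_x/H$, theorems 1 and 2 give
$$\log\mathrm{sep}(y)=\Theta\big(Ld_x^2\min\{1,L/H\}\big).$$
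Splitting the width into more heads therefore costs only a constant factor until the number of heads exceeds the depth. Bhojanapalli et al. (2020) and Amsel et al. (2024) establish other limitations of narrow heads, under different measures.

In the opposite direction, once $Ld_a\ge d_x$, adding heads beyond $Hd_a=d_x$ gains at most a constant factor. This agrees with the assessment of the T5 architecture by Wies et al.

## 5 Discussion

A vocabulary bottleneck does exist, and its location is set by the part of the Gram matrix that the input can vary. With a fixed positional rank and long sequences, enlarging the vocabulary can keep raising the order of $\log\mathrm{sep}(y)$ until $V$ is of order $d_x^2$, well past $d_x$.

Our results concern exact separation rank in the unnormalized model. They do not dispute the experiments of the earlier papers, and they make no claim about approximation or softmax attention. We have not optimized $c_0$. For $L<6\log\max\{r,r_e\}$ our bounds need not match, and we leave the exact order in that range open.

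## A Upper bounds on the separation rank

### A.1 Preliminaries

Write $S=Y^0Y^{0\top}=S_A+S_B$, where $S_A$ and $S_B$ sum $\mathbf y^{0,j}\mathbf y^{0,j\top}$ over the two halves. Let $\kappa=Hd_a^2$. For a tuple $\theta=(\theta^h)_{h\in[H]}\in\mathbb R^\kappa$ of $d_a\times d_a$ matrices, put
$$M_l(\theta)=\sum_hW^{O,l,h}\theta^hW^{Q,l,h}.$$
If $Y^{l-1}=GY^0$, eq. (1) reads
$$Y^l=M_l\big(\Phi_l(G,S)\big)\,GY^0,\qquad \Phi_l(G,S)=\big(W^{V,l,h}GSG^\top W^{K,l,h\top}\big)_{h\in[H]}.\tag{3}$$
By induction, $Y^l=G_l(S)Y^0$ for a polynomial matrix $G_l$ with $\deg G_l\le3\deg G_{l-1}+1$. Hence $\deg G_L\le D:=(3^L-1)/2$.

We will repeatedly use that polynomials of degree at most $k$ in $m$ variables form a space of dimension at most $(k+1)^m$. Theorem 1 is the combination of the next two subsections.

### A.2 The embedding bound

We have $S_B=S_{\rm tok}+S_{\rm pos}+S_{\rm pos}^\top+\text{const}$, where
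$$S_{\rm tok}=\sum_{j\in B}\mathbf u^j\mathbf u^{j\top},\qquad S_{\rm pos}=\sum_{j\in B}\mathbf u^j\mathbf p^{j\top}.$$
Let $\mathcal F_{\rm tok}$ and $\mathcal F_{\rm pos}$ be the spaces of functions of the inputs in $B$ given by polynomials of degree at most $D$ in $S_{\rm tok}$ and $S_{\rm pos}$, respectively. For fixed inputs in $A$, the function $y=(G_L(S)\mathbf y^{0,i})_p$ lies in the span of products of their elements. Expanding in a basis of this span gives
$$\mathrm{sep}(y)\le\dim\mathcal F_{\rm tok}\cdot\dim\mathcal F_{\rm pos}.$$

The dimension of $\mathcal F_{\rm tok}$ is at most each of the following:

- $3^{Lr^2}$, since $S_{\rm tok}$ lies in a fixed space of dimension at most $r^2$.
- $3^{LrN}$, since its elements have degree at most $2D$ in at most $rN$ coordinates of the $\mathbf u^j$.
- $3^{LV}$, since $S_{\rm tok}$ is linear in the $V$ token counts.
- $\binom{N+V}{V}$, since this bounds the number of possible count vectors.

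Likewise, $S_{\rm pos}$ lies in a fixed space of dimension at most $rr_e$ and takes at most $V^N$ values. The bounds involving $V$ are used only in the vocabulary case. Thus $\log\mathrm{sep}(y)\le\Lambda_{\rm tok}+\Lambda_{\rm pos}$. ∎

### A.3 The attention bound

The argument is an algebraic analogue of the fact that a short communication protocol forces low rank (Mehlhorn and Schmidt, 1982).

For $\theta_1,\dots,\theta_l\in\mathbb R^\kappa$, put $G(\theta_{\le l})=M_l(\theta_l)\cdots M_1(\theta_1)$. Let $g_l(\theta_{\le l})$ be the $(p,i)$ entry obtained by applying layers $l+1,\dots,L$ to $G(\theta_{\le l})Y^0$. It is also a function of the input. We have $g_0=y$, and eq. (3) gives
$$g_{l-1}(\theta_{<l})=g_l\big(\theta_{<l},\Phi_l(G(\theta_{<l}),S)\big).$$

In the variable $\theta_l$, the function $g_l$ is a polynomial of degree at most $3^{L-l}$. The space of such polynomials has dimension $K_l\le3^{L\kappa}$. Choose a set $\Gamma_l$ of $K_l$ points and polynomials $\ell_{l,z}$ in this space such that $f=\sum_{z\in\Gamma_l}f(z)\ell_{l,z}$ for every $f$ in it. Interpolating for $l=1,\dots,L$ in turn, and using the linearity of $\Phi_l$ in $S$, we get
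$$y=\sum_{z_1\in\Gamma_1,\dots,z_L\in\Gamma_L}g_L(z_{\le L})\prod_{l=1}^L\ell_{l,z_l}\Big(\Phi_l(G(z_{<l}),S_A)+\Phi_l(G(z_{<l}),S_B)\Big).$$

The points $z_l$ are constants, so $g_L(z_{\le L})$ depends only on input $i$. Expanding the $l$th factor into monomials in $\Phi_l(G(z_{<l}),S_B)$ shows that its separation rank is at most $K_l$. There are $\prod_lK_l$ summands, so
$$\mathrm{sep}(y)\le\prod_lK_l^2\le3^{2L^2\kappa}=3^{2\Lambda_{\rm att}}.\qquad∎$$

## B Lower bounds on the separation rank

### B.1 Preliminaries

#### B.1.1 One complex assignment suffices

The following is the genericity argument used by Levine et al. (2020), except that we allow complex values. Transposes never include conjugation.

**Claim 1.** *Suppose that for some complex weights, and possibly complex patches, there are $R$ assignments to the inputs in $A$ and $R$ assignments to those in $B$ whose $R\times R$ matrix of outputs is nonsingular. Then $\mathrm{sep}(y)\ge R$ for almost all real weights.*

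*Proof.* The determinant is a nonzero polynomial with real coefficients in the weights and, in the convolution case, the patches. Fix real patches for which it remains a nonzero polynomial in the weights. Its real zero set has measure zero, and outside this set $\mathrm{sep}(y)\ge R$. ∎

We may therefore use any complex embedding matrices of ranks *at most* $r$ and $r_e$.

#### B.1.2 Storing two matrices in the Gram matrix

Let $X,X'$ be $a\times b$ matrices, and write $\langle X,X'\rangle=\mathrm{tr}(X^\top X')$. Consider a matrix $Y^0$ consisting of row blocks $P,U,U',F,e$, with $b,a,a,b,1$ rows respectively, and otherwise of zero rows. We say that it *encodes* $(X,X')$ if $e_i=1$ and the Gram matrix of these blocks is
$$S=\begin{pmatrix}0&X^\top&X'^\top&I&0\\X&0&0&0&0\\X'&0&0&0&0\\I&0&0&0&0\\0&0&0&0&1\end{pmatrix}.\tag{4}$$

A *pair* $(u,v)$ is two columns of the form $(u+v)/\sqrt2$ and $\sqrt{-1}\,(u-v)/\sqrt2$. It contributes exactly $uv^\top+vu^\top$ to $S$. We always take $v$ in the $P$ coordinates, and fill the positions as follows:

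- Column $i$ is the unit vector of the $e$ coordinate.
- $A$ contains $b$ *fixed pairs* $(\delta_\beta,\delta_\beta)$, $\beta\in[b]$, with $u$ in the $F$ coordinates.
- Each half contains *data pairs*, with $u$ in the $U$ coordinates in $A$ and in the $U'$ coordinates in $B$.
- All other columns are zero.

The result encodes $(X,X')$, where $X$ and $X'$ are the sums of $uv^\top$ over the data pairs of $A$ and of $B$.

### B.2 Proof of the lower bounds

#### B.2.1 Self-attention computes a matrix inner product

**Lemma 1.** *Let $1\le a,b\le d_x/20$, let $t$ be as in eq. (2), and let $L\ge t$. There are complex attention weights and an integer $k\ge3^{L-t}$ such that*
$$y=(1+\langle X,X'\rangle)^k$$
*whenever $Y^0$ encodes $(X,X')$. If $b=1$, this also holds with $t=2$.*

*Proof.* By eq. (1), one head can contribute $(R_1R_2^\top)R_3$ to any chosen output rows. Here each $R_j$ has at most $d_a$ rows, each a fixed linear combination of input rows. Unused heads are set to zero.

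Put $\tau=\langle X,X'\rangle$. It suffices to produce the row $z=(1+\tau)e$ within $t$ layers. Each remaining layer then applies $z\mapsto(zz^\top)z$, which cubes the scalar factor because $ee^\top=1$. We write the result in row $p$ and use $e_i=1$.

**Case $H\ge5$.** We use the identity block as scratch space, in the spirit of Giannou et al. (2023). A subscript on a block selects rows.

Let $\eta=\lceil H/20\rceil$. Since $a,b\le Hd_a/20$, each block splits into at most $\eta$ groups of at most $d_a$ rows. One head copies any matrix $R$ with $s\le\min\{b,d_a\}$ rows, because $(F_{[s]}P_{[s]}^\top)R=R$. One head copies $e=(ee^\top)e$. In the first two steps, every layer copies $P,F,e$, using at most $2\eta+1$ heads. We use $b$ further rows $Z$, initially zero, which fit since $2a+3b+1\le d_x$.

*Step 1: form $Z=(PU^\top)U'$.* If $b\le d_a$, one layer suffices, with one head computing $(PU_I^\top)U'_I$ for each row group $I$. It uses at most $3\eta+1\le H$ heads in total.

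If $b>d_a$, then $H>20$ and $\eta\le H/10$. In each layer we also copy $U,U',Z$. All the copying takes at most $5\eta+1\le0.6H$ heads, which leaves at least $H/3$. Each remaining head adds one product $(P_JU_I^\top)U'_I$ to $Z_J$, for row groups $I$ and $J$. The number of products is
$$\lceil a/d_a\rceil\lceil b/d_a\rceil\le ab/d_a^2+2\eta\le ab/d_a^2+H/5 .$$
So this step takes at most $3ab/(Hd_a^2)+2$ layers.

In either case $ZP^\top=X^\top X'$, whose trace is $\tau$.

*Step 2: take the trace.* Suppose that $Z$ has $s>1$ rows and $\mathrm{tr}(ZP_{[s]}^\top)=\tau$. Put $s'=\min\{d_a,\lceil s/2\rceil\}$, and split $[s]$ into at most $\max\{2,\eta\}$ groups $I$ of size at most $s'$. Replace $Z$ by
$$Z^{\rm new}=\sum_I(Z_IP_I^\top)F_{[|I|]},$$
padding each summand with zero rows to height $s'$. This takes one layer, since $2\eta+1+\max\{2,\eta\}\le H$. Because $FP^\top$ is the identity,
$$\mathrm{tr}(Z^{\rm new}P_{[s']}^\top)=\sum_I\mathrm{tr}(Z_IP_I^\top)=\tau.$$
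After at most $\lceil\log_2b\rceil$ layers, $Z$ is a single row with $ZP_1^\top=\tau$.

*Step 3.* The row $Z$ is a combination of rows of $U'$ or $F$, so $Ze^\top=0$. One more layer gives
$$\big((Z+e)(P_1+e)^\top\big)e=(1+\tau)e.$$
The total number of layers is at most $t$, and it is $2$ if $b=1$.

**Case $H\le4$.** Now $2a+2b+1\le d_x/4\le d_a$, so a single head sees all the blocks. Put $s=\lceil\log(b+1)\rceil$ and $\nu=3^s$. Let $C$ be a $b\times b$ diagonal matrix of distinct $(\nu-1)$th roots of unity. Define
$$J=\begin{pmatrix}0&0&0&C&0\\0&0&I&0&0\\0&I&0&0&0\\C&0&0&0&0\\0&0&0&0&1\end{pmatrix},\qquad T=SJ=\begin{pmatrix}C&X'^\top&X^\top&0&0\\0&0&0&XC&0\\0&0&0&X'C&0\\0&0&0&C&0\\0&0&0&0&1\end{pmatrix}.$$

Apply the layer $Y\mapsto YY^\top JY$ exactly $s$ times. As $J$ is symmetric, each application replaces $S$ by $SJSJS$, and hence $T$ by $T^3$. The row $e$ is unchanged and stays orthogonal to the other rows. If $\hat P$ denotes the first row block after these layers, then $\hat P\hat P^\top C$ is the $(P,F)$ block of $T^\nu$.

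Put $\Delta=X'^\top X+X^\top X'$. Multiplying out the block triangular matrix, and using $C^{\nu-1}=I$, gives
$$\hat P\hat P^\top C=\sum_{j=0}^{\nu-2}C^j\Delta\,C^{\nu-1-j}=(\nu-1)\,\mathrm{diag}(\Delta_{11},\dots,\Delta_{bb}).$$
The off-diagonal entries vanish because each contains a full geometric sum of a root of unity other than $1$.

Since $\mathrm{tr}\,\Delta=2\tau$, the rows
$$f=e+\frac{\mathbf 1^\top\hat P}{2(\nu-1)},\qquad g=e+\mathbf 1^\top C\hat P$$
satisfy $fg^\top=1+\tau$. One more layer produces $(fg^\top)e$. The number of layers is $s+1\le\log_2b+2$, which is at most $t$, and it is $2$ if $b=1$. ∎

Lemma 1, claim 1 and lemma 3 below together give the following.

**Corollary 2.** *In the setting of lemma 1, let $\mathcal X\subset\mathbb N^{a\times b}$ consist of matrices whose entries sum to at most $3^{L-t}$. Suppose that under one embedding, each $X\in\mathcal X$ has an input assignment in $A$ and each $X'\in\mathcal X$ has one in $B$, such that together they encode $(X,X')$. Then $\mathrm{sep}(y)\ge|\mathcal X|$ for almost all weights.*

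#### B.2.2 Vocabulary based embedding

Assume the hypotheses of theorem 2, and put $\rho=\max\{r,r_e\}\le d_x$. We give two constructions. Each specifies a positive integer $b_0\le\min\{\rho,N\}/20$ and uses
$$a=\Big\lfloor\frac r{20}\Big\rfloor,\qquad b=\min\Big\{b_0,\Big\lfloor\frac{LHd_a^2}{90a}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac N{10b}\Big\rfloor,\qquad q=\lceil3^{L/60}\rceil .$$
Here $b\ge1$, because $Hd_a^2\ge d_x\ge20a$ and $L>16$. As $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have
$$bn\ge N/20,\qquad ab\log q=\Omega\big(\min\{Lrb_0,\Lambda_{\rm att}\}\big).\tag{5}$$

In each half we reserve $n$ data pairs for each of the $b$ matrix columns. They fit, since $1+2b+2nb\le N/2$.

We also have $3^t\le81\,b^{1.6}3^{L/30}$, $q^2\le4\cdot3^{L/30}$ and $\rho\le3^{L/6}$. Therefore
$$2a^3bq^2\cdot3^t\le648\,(\rho/20)^{5.6}\,3^{L/15}\le3^{14L/15}\,3^{L/15}=3^L .\tag{6}$$
In particular $L\ge t$.

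**Lemma 2.** *Let $\mathcal C\subset\mathbb N^m$ be a nonempty set of vectors with $\|c\|_1\le2a^2q$. Suppose that for every $E\in\{0,\dots,q-1\}^{a\times m}$ there is an embedding under which each half can encode any matrix with all its columns in $E\mathcal C$. Then, for almost all weights,*
$$\log\mathrm{sep}(y)\ge\tfrac12\min\{b\log|\mathcal C|,\ ab\log q\}.$$

*Proof.* Choose $E$ by lemma 4, and let $\mathcal X=(E\mathcal C)^b$. The entries of each matrix in $\mathcal X$ sum to at most $b\cdot aq\cdot2a^2q\le3^{L-t}$, by eq. (6). Apply corollary 2. ∎

**The token term.** As in Wies et al. (2021), we store integers as token counts. Take $b_0=\lfloor\min\{r,N\}/20\rfloor$ and $m=\lfloor V/(10b)\rfloor$. Since $V\ge r\ge20b$, we have $bm\ge V/20$. Let
$$\mathcal C=\{c\in\mathbb N^m:\|c\|_1\le\min\{n,aq\}\}.$$

Given $E$, set the positional embedding to zero. Provide tokens for the zero column, for column $i$, for the fixed pairs, and for the data pairs $(E\delta_w,\delta_\beta)$ of either half, where $w\in[m]$ and $\beta\in[b]$. This takes $2+2b+4mb\le V$ tokens and rank at most $2a+2b+1\le r$. To make column $\beta$ equal to $Ec$, use $c_w$ copies of the pair $(E\delta_w,\delta_\beta)$ for each $w$, and fill the unused positions with the zero token.

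If $n\le aq$, then $|\mathcal C|=\binom{n+m}m$. Otherwise $\mathcal C$ contains a copy of $\{0,\dots,q-1\}^{\min\{a,m\}}$. Lemma 2 thus gives
$$\log\mathrm{sep}(y)\ge\tfrac12\min\Big\{b\log\tbinom{n+m}m,\ bm\log q,\ ab\log q\Big\}.$$
The first term is at least $\frac1{60}\log\binom{N+V}V$, by lemma 5 with $\lambda=20b$. The second is $\Omega(LV)$. The third is bounded by eq. (5). Hence
$$\log\mathrm{sep}(y)=\Omega(\min\{\Lambda_{\rm tok},\Lambda_{\rm att}\}).\tag{7}$$

**The positional term.** Suppose $r_e\ge1$. Take $b_0=\max\{1,\lfloor r_e/20\rfloor\}$ and $m=\lfloor V/10\rfloor$. Then $m\ge2a\ge2$ and $\log m=\Omega(\log V)$. Put
$$g=\min\{n,a\},\qquad R=\min\big\{\lfloor n/g\rfloor,\ \lceil\log_{g+1}q\rceil\big\}\ge1 .$$
Let $\mathcal C$ consist of the vectors
$$c=\sum_{s=0}^{R-1}\sum_{j=1}^g j(g+1)^s\,\delta_{\pi_s(j)},$$
where each $\pi_s:[g]\to[m]$ is injective. Since $(g+1)^{R-1}<q$, we have $\|c\|_1\le(g+1)^{R+1}/2\le2a^2q$.

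The base-$(g+1)$ digits of the entries of $c$ determine all the $\pi_s$. Since $m\ge2g$, there are at least $(m/2+1)^g\ge m^{g/2}$ injections. So $\log|\mathcal C|\ge\frac12gR\log m$.

If $R=\lfloor n/g\rfloor$, then $gR\ge n/2$. Otherwise $n\ge2g$, so $g=a$, and $R\log m\ge R\log(g+1)\ge\log q$. In both cases,
$$\log|\mathcal C|\ge\tfrac14\min\{n\log m,\ a\log q\}.\tag{8}$$

Given $E$, index $gR\le n$ of the data pairs reserved for column $\beta$ by $(s,j)$. In the pair $(s,j)$ take
$$v=j(g+1)^s\delta_\beta,\qquad u=E\delta_{\pi_s(j)}.$$
Column $\beta$ of the encoded matrix is then $Ec$.

The $v$ parts do not depend on $c$, so we supply them by the positional embedding. The $u$ parts are supplied by tokens, of which $4m$ serve both halves. Two more tokens give the zero columns and column $i$. For the fixed pairs there are two cases:

- If $b\ge2$, they are supplied entirely by the positional embedding, whose rank is then at most $2b\le r_e$.
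- If $b=1$, their $F$ parts are supplied by two more tokens, and the positional rank is $1$.

In both cases we use at most $4m+4\le V$ tokens, of rank at most $2a+2\le r$. Lemma 2, together with eqs. (5) and (8), gives
$$\log\mathrm{sep}(y)=\Omega(\min\{\Lambda_{\rm pos},\Lambda_{\rm att}\}).\tag{9}$$
For $r_e=0$ we have $\Lambda_{\rm pos}=0$, and eq. (7) alone suffices.

The bounds (7) and (9) hold simultaneously for almost all weights, with absolute constants. The larger of the two minima is at least $\Lambda/2$. This proves theorem 2 for the vocabulary embedding. ∎

*Proof of corollary 1.* Suppose $L\ge6\log r$. The assignment proving eq. (9) for positional rank $1$ is admissible in claim 1 for every $r_e\ge1$. It gives $\Omega(\min\{Lr,N\log V,\Lambda_{\rm att}\})$, which is $\Omega(Lr)$ because $V\ge r$ and $\Lambda_{\rm att}\ge Ld_x$.

Suppose instead that $\log r<L<6\log r$, so that $N=\Omega(r)$. Take $a=\lfloor\min\{r,N\}/20\rfloor$, $b=1$, $t=2$ and $\mathcal X=\{0,1\}^a$. With zero positional embedding, each half encodes any element of $\mathcal X$ using at most $a$ data pairs $(\delta_w,\delta_1)$. This needs $4a+4\le V$ tokens, rank $2a+3\le r$, and at most $2a+3\le N/2$ positions in each half. Since $a\le r/9\le3^{L-2}$, corollary 2 gives $\mathrm{sep}(y)\ge2^a$. Finally, $a=\Omega(r)=\Omega(Lr/\log r)$. ∎

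#### B.2.3 Convolution based embedding

Choose $M$ to map onto an $r$-dimensional coordinate subspace. Every complex vector in this subspace is then the image of a complex patch. Both constructions of section B.2.2 can therefore be reproduced for any $V\ge r$. Taking $V$ so large that the terms containing it do not attain the minima proves theorem 2 for the convolution embedding. ∎

*Proof of proposition 1.* Set the positional embedding to zero. Each half encodes an arbitrary matrix $X$ by the $b$ data pairs $(X\delta_\beta,\delta_\beta)$. This uses $2a+2b+1\le r$ coordinates and at most $4b+1\le N/2$ positions in each half. Apply corollary 2 to all $\binom{ab+3^{L-t}}{ab}$ matrices in $\mathbb N^{a\times b}$ whose entries sum to at most $3^{L-t}$. ∎

### B.3 Technical lemmas

The following facts are elementary, and we include their proofs for completeness.

**Lemma 3.** *If $\mathcal X\subset\mathbb N^m$ and $\|x\|_1\le k$ for all $x\in\mathcal X$, then the matrix $\big((1+\langle x,x'\rangle)^k\big)_{x,x'\in\mathcal X}$ is nonsingular.*

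*Proof.* By the multinomial theorem the matrix equals $\Psi\Sigma\Psi^\top$, where $\Sigma$ is positive diagonal and row $x$ of $\Psi$ lists the values at $x$ of all monomials of degree at most $k$.

The polynomial $z\mapsto\prod_\alpha\binom{z_\alpha}{x_\alpha}$ has degree $\|x\|_1\le k$. It equals $1$ at $x$, and it vanishes at $z\in\mathbb N^m$ unless $z\ge x$ coordinatewise. When $\mathcal X$ is ordered by $\|\cdot\|_1$, the values of these polynomials on $\mathcal X$ form a unitriangular matrix. So $\Psi$ has full row rank, and $\Psi\Sigma\Psi^\top$ is positive definite. ∎

**Lemma 4.** *For every finite nonempty $\mathcal C\subset\mathbb N^m$ there is $E\in\{0,\dots,q-1\}^{a\times m}$ with $|E\mathcal C|\ge\sqrt\mu$, where $\mu=\min\{|\mathcal C|,q^a\}$.*

*Proof.* Fix $\mu$ elements of $\mathcal C$ and choose $E$ uniformly. Two distinct elements have the same image with probability at most $q^{-a}$. Some $E$ therefore has at most $\binom\mu2q^{-a}\le(\mu-1)/2$ collisions among them. Deleting one element from each collision leaves at least $(\mu+1)/2\ge\sqrt\mu$ distinct images. ∎

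**Lemma 5.** *If positive integers $N,V,n,m$ satisfy $N\le\lambda n$ and $V\le\lambda m$, then $\log\binom{N+V}V\le3\lambda\log\binom{n+m}m$.*

*Proof.* The function $\varphi(x,z)=x\ln(1+z/x)+z\ln(1+x/z)$ is symmetric, increasing in each variable and homogeneous of degree one. The entropy bound on binomial coefficients gives
$$\ln\tbinom{N+V}V\le\varphi(N,V)\le\lambda\varphi(n,m).$$
By symmetry we may assume $m\le n$. Then
$$\varphi(n,m)\le m+m\ln(1+n/m)\le3m\ln(1+n/m)\le3\ln\tbinom{n+m}m.\qquad∎$$
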